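# Optimal exponential convergence of SAA with AMIS and the threshold for a universal sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best exponential rate of sample average approximation (SAA) with adaptive multiple importance sampling (AMIS), over all adaptation rules whose weights grow sublinearly. For the probability of returning a bad solution, and for the uniform error of the self-normalized objective, this rate is $J(D)$. Here $D$ is the distance, in Hilbert's projective metric, to the nearest model at which the error occurs, and $J$ is an explicit function. The rate can exceed that of every nonadaptive scheme by an arbitrarily large factor. One sampler, which never evaluates the objective, attains it for all continuous problems with $D\le D_*\approx2.23$ at once, and no sampler does so on a longer interval. For the unnormalized uniform error we find the optimal rate to leading order in the tolerance.

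**Key words.** sample average approximation, adaptive multiple importance sampling, uniform exponential convergence, large deviations, Hilbert's projective metric

**AMS subject classifications.** 90C15, 65C05, 60F10

## 1. Introduction

Consider the stochastic program
$$\min_{x\in\mathcal X}\Big\{f(x):=\int g(x,\theta)\phi(x,\theta)\,d\theta=\int F(x,\theta)\,d\theta\Big\},\tag{1.1}$$
where $\mathcal X\subset\mathbb R^m$ is compact, $g$ is a cost, $\phi(x,\cdot)$ is a probability density on $\mathbb R^r$, and $F=g\phi$.

Sample average approximation (SAA) replaces the integral by an average over random scenarios. Importance sampling draws them from a density of our choice. If that density is revised after every draw, we arrive at
$$\min_{x\in\mathcal X}\Big\{f_n(x):=\frac1n\sum_{i=1}^n\frac{F(x,\theta_i)}{\psi_i(\theta_i)}\Big\},\tag{1.2}$$
where $\theta_i$ has density $\psi_i$ and $\psi_i$ may depend on $\theta_1,\dots,\theta_{i-1}$. As in [12, 23], we call (1.2) SAA with adaptive multiple importance sampling (AMIS). The name comes from [6], whose algorithm also recomputes past weights. That variant is not treated here.

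For independent samples, exponential convergence of SAA is classical [7, 18, 21]. Hult and Nyquist [16] found the large deviations of importance sampling with a fixed density, and [17] studies fixed allocations of samples through their exponents. For (1.2), Feng et al. [12] proved uniform convergence. Zhang and Li [23] then proved
$$\mathrm{Prob}\Big(\sup_{x\in\mathcal X}|f_n(x)-f(x)|\ge\varepsilon\Big)\le C(\varepsilon)e^{-n\gamma(\varepsilon)}\tag{1.3}$$
for some $\gamma(\varepsilon)>0$. Their bound shows that exponential convergence survives adaptation, but it does not show any gain from adapting. Optimality results for adaptive importance sampling [2, 9, 15] concern the asymptotic variance, and their benchmark is the best fixed density.

Our first goal is to find the largest exponent that adaptation can produce. Our second goal is to decide whether one sampler can produce it for all problems simultaneously. Both answers involve the function
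$$J(D)=\frac{D}{1-e^{-D}}-1-\ln\frac{D}{1-e^{-D}}=\frac{D^2}{8}+O(D^4).\tag{1.4}$$
Reweight the scenarios by a positive function $h$, so that $f$ becomes $f_h=\int F(\cdot,\theta)h(\theta)\,d\theta$. Let $D$ be the infimum of $\ln(\sup h/\inf h)$ over the reweightings that cause the error under study, for example those that make a bad decision optimal.

The contributions are as follows.

**(i)** For errors that are unaffected by rescaling, the optimal exponent is $J(D)$ (Theorems 3.1 and 3.6). This gives exact rates for the solutions of (1.2) and for uniform convergence of the self-normalized objective (Theorems 5.2 and 5.3). Only continuity in $x$ and an integrable envelope are required.

**(ii)** There is an explicit constant $D_*\approx2.23$ such that one sampler is optimal for all continuous problems with $D\le D_1$ if and only if $D_1\le D_*$ (Theorem 4.3). This sampler uses only a density dominating the integrands. Up to the level $J(D_*)\approx0.58$, it satisfies a Sanov theorem whose rate function no sampler can improve (Corollary 4.4).

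**(iii)** Under optimal adaptation, a problem with $K$ suboptimal decisions and one optimal decision has the exponent of its hardest pairwise comparison. Without adaptation, a factor $K$ can be lost (Proposition 5.4). For (1.3) itself we find the best $\gamma(\varepsilon)$ to leading order as $\varepsilon\to0$ (Theorem 5.5).

Several ideas are borrowed. The function $J$ is the logarithm of Specht's ratio [22] at $e^D$, and it is a known sharp bound on relative entropy; see, e.g., [10]. The duality between reweightings and gain–loss ratios appears in [4]. Our sampler follows the logic of Blackwell approachability through regret minimization [1, 5] and turns regret bounds into tail bounds as in [20]. It uses the logarithmic barrier of [13]. Sampling from a mixture of an upper and a lower barrier comes from spectral sparsification [3, 19]. Dupuis and Wang [11] treated importance sampling as a game, in order to control the variance of rare-event estimators. Degenne [8] proved that uniformly optimal exponents fail to exist in some bandit problems. We have not found the rate $J(D)$ for adaptive sampling, or the threshold $D_*$, in earlier work.

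Section 2 collects the tools. Section 3 establishes the optimal exponent, and Section 4 the threshold. Section 5 applies these results to (1.2), and Section 6 concludes.

## 2. Notation and Preliminaries

### 2.1. Basic Notation

Fix a probability density $\pi$ on $\mathbb R^r$. An *integrand* is a bounded Borel map $G$ from $\mathbb R^r$ to a separable Banach space $B$. We write $\pi[G]=\int G\pi\,d\theta$ and $\pi(A)=\pi[1_A]$. For real $z$, we put $z^\pm=\max(\pm z,0)$.

A *sampler* is a sequence of conditional densities $\psi_i$ of $\theta_i$ given the past $\mathscr G_{i-1}$. Put
$$w_i=\frac{\pi(\theta_i)}{\psi_i(\theta_i)},\qquad Q_n[G]=\frac1n\sum_{i=1}^nw_iG(\theta_i).$$
For $B=C(\mathcal X)$ and $G=F/\pi$, we have $f=\pi[G]$ and $f_n=Q_n[G]$.

A sampler is *admissible* if $\pi\le W_i\psi_i$ a.e. for some constants $W_i=o(i)$. This includes bounded weights, which is the kind of condition used in [23]. A growth condition excludes samplers that are unbiased only nominally, such as one that knows $n$ and gives the unfavourable scenarios probability $e^{-n^2}$.

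The *exponent* of a sequence of events $E_n$ is $\liminf_n-n^{-1}\ln\mathrm{Prob}(E_n)$. The *optimal exponent* is its supremum over admissible samplers.

A *cone* is a set $\mathcal A\subset B$, not necessarily convex, with $t\mathcal A=\mathcal A$ for all $t>0$. For a Borel function $h$ bounded away from $0$ and $\infty$, let $d(h)=\ln(\sup h/\inf h)$. Up to null sets, this is Hilbert's projective distance between $h\pi$ and $\pi$. The *radius* of a cone is
$$R_G(\mathcal A)=\inf\{d(h):\pi[hG]\in\mathcal A\},\qquad\inf\emptyset=\infty.$$

### 2.2. The Rate Function

For $j>0$, let $\ell(j)<1<u(j)$ be the two roots of $z-1-\ln z=j$. Define
$$\sigma=u-1,\quad\tau=1-\ell,\quad D=u-\ell=\ln\frac u\ell,\quad\lambda=\frac{\sigma\tau}{\sigma+\tau},\quad a=\lambda\ell,\quad b=\lambda u.\tag{2.1}$$
These are smooth functions of $j$, and we set $a(0)=b(0)=0$. Since $u=D/(1-e^{-D})$, the increasing function $j\mapsto D(j)$ is the inverse of $J$. We put $J(0)=0$ and $J(\infty)=\infty$. Note that
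$$b/a=e^D,\qquad b-a=\sigma\tau,\qquad a/\tau+b/\sigma=1.\tag{2.2}$$

**Lemma 2.1.** *Let $\psi$ be a density, $1\le h\le e^D$, $c=1/\int h\psi$ and $u=D/(1-e^{-D})$. Then*
$$\int ch\ln(ch)\,\psi\le u(1-c)+\ln c\le J(D).$$
*The first inequality is an equality if $h$ takes only the values $1$ and $e^D$. The second is an equality exactly when $c=1/u$.*

*Proof.* By convexity, $h\ln h\le u(h-1)$ on $[1,e^D]$, with equality at both ends. Integrate this inequality, and then maximize over $c$. ∎

For $\alpha,\beta\ge0$ and $0<p<1$, let
$$Z_p(\alpha,\beta)=pe^{\alpha/p}+(1-p)e^{-\beta/(1-p)}.$$

**Lemma 2.2.** *For every $j>0$,*
$$Z_p(\alpha,\beta)\ge e^{-j}\Big(1+\frac{\alpha}{\ell(j)}-\frac{\beta}{u(j)}\Big),$$
*with equality if $p=\alpha/\tau(j)$ and $1-p=\beta/\sigma(j)$. In particular, $Z_p(a(j),b(j))=e^{-j}$ for $p=a(j)/\tau(j)$.*

*Proof.* The tangents of $e^z$ at $z=\tau$ and $z=-\sigma$ are $e^{-j}(1+z/\ell)$ and $e^{-j}(1+z/u)$. Apply them to the two terms of $Z_p$. The last claim follows from (2.1) and (2.2). ∎

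### 2.3. A Change of Measure

A *tilt* of a sampler replaces $\psi_i$ by $H_i\psi_i$, where the function $H_i>0$ is determined by the past and $\int H_i\psi_i=1$. Its *cost* at step $i$ is $C_i=\int H_i\ln H_i\,\psi_i$. We denote the tilted law by $\tilde P$.

**Lemma 2.3.** *Fix an admissible sampler. Consider tilts, possibly depending on $n$, with $|\ln H_i|\le L$ for a fixed $L$.*

*(i) For every integrand, $Q_n[G]-\frac1n\sum_{i\le n}\pi[H_iG]\to0$ in $\tilde P$-probability.*

*(ii) For all sufficiently large $n$, every $E\in\mathscr G_n$ and every $\gamma\ge0$,*
$$\tilde P\Big(E\cap\Big\{\sum_{i\le n}C_i\le n\gamma\Big\}\Big)\ge\frac13\quad\Longrightarrow\quad\mathrm{Prob}(E)\ge\frac14e^{-n\gamma-n^{2/3}}.$$

*Proof.* (i) Under $\tilde P$, the conditional mean of $w_iG(\theta_i)$ is $\pi[H_iG]$. If $G$ is an indicator, its conditional second moment is at most $e^LW_i$. Since $\sum_{i\le n}W_i=o(n^2)$, the claim holds for indicators, and hence for simple functions. Replacing $G$ by a simple function $G'$ changes the expression by at most $2e^L\pi[\|G-G'\|]$ in expected norm. This can be made arbitrarily small.

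(ii) Under $\tilde P$, the martingale $\sum_{i\le n}(\ln H_i(\theta_i)-C_i)$ has variance at most $nL^2$. It therefore exceeds $n^{2/3}$ with probability at most $L^2n^{-1/3}$. Now use $\mathrm{Prob}(E)=\tilde E[1_E\prod_{i\le n}H_i(\theta_i)^{-1}]$. ∎

**Lemma 2.4.** *Let $G$ be a real integrand with $\alpha=\pi[G^+]>0$ and $\beta=\pi[G^-]>0$, and let $0\le\varepsilon<\beta$. At each step of an admissible sampler there is a tilt with*
$$1-\varepsilon/\beta\le H_i\le1+\varepsilon/\alpha,\qquad\pi[H_iG]=\alpha-\beta+\varepsilon,\qquad C_i\le I_{\alpha,\beta}(\varepsilon),$$
*where $I_{\alpha,\beta}$ is a continuous function with the following properties.*

*(i) $I_{\alpha,\beta}(\varepsilon)\le\varepsilon^2/(8\alpha\beta)+O(\varepsilon^3)$ as $\varepsilon\to0$.*

*(ii) If $(\alpha,\beta)=(a(t),b(t))$, then $I_{\alpha,\beta}(\beta-\alpha+z)=t+z+o(z)$ as $z\to0$.*

*Proof.* Let $p=\int_{\{G>0\}}\psi_i$ and $\Delta=\alpha(1-p)+\beta p$. Give $H_i$ the value $h_1=1+\varepsilon(1-p)/\Delta$ on $\{G>0\}$, and the value $h_0=1-\varepsilon p/\Delta$ elsewhere. This is a tilt with the stated bounds and mean. Its cost is
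$$\Lambda(p,\varepsilon)=ph_1\ln h_1+(1-p)h_0\ln h_0.$$
This function is smooth on $[0,1]\times[0,\beta)$, and
$$\partial_\varepsilon\Lambda=\frac{p(1-p)}{\Delta}\ln\frac{h_1}{h_0}.$$
Put $I_{\alpha,\beta}=\max_p\Lambda(p,\cdot)$. At $\varepsilon=0$ we have $\Lambda=\partial_\varepsilon\Lambda=0$ and $\partial^2_\varepsilon\Lambda=p(1-p)/\Delta^2\le1/(4\alpha\beta)$. This proves (i).

For (ii), evaluate the functions (2.1) at $t$. At $\varepsilon=\beta-\alpha$ we have $h_0=\alpha/\Delta$ and $h_1=e^Dh_0$, and $h_0$ is strictly decreasing in $p$. For $p=\alpha/\tau$, (2.2) gives $\Delta=\alpha\beta/\lambda$, so $h_0=1/u$. By Lemma 2.1, this $p$ is the unique maximizer and the maximum is $t$. At this point $\partial_\varepsilon\Lambda=\lambda D/(\sigma\tau)=1$. A maximum of a smooth family over a compact set is differentiable wherever the maximizer is unique, with the derivative of the maximizing member (Danskin's theorem). This proves (ii). ∎

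### 2.4. Two Known Inequalities

**Lemma 2.5** (Zinkevich [24]). *Let $\mathcal C$ be a compact convex subset of a Euclidean space. Let $\zeta_1\in\mathcal C$, $\|\xi_i\|\le L$, and*
$$\zeta_{i+1}=\mathrm{proj}_{\mathcal C}(\zeta_i+i^{-1/2}\xi_i).\tag{2.3}$$
*Then $\sum_{i\le n}\langle\zeta-\zeta_i,\xi_i\rangle\le(\frac12(\operatorname{diam}\mathcal C)^2+L^2)\sqrt n$ for all $\zeta\in\mathcal C$ and all $n$.*

**Lemma 2.6** (Freedman [14]). *Suppose martingale differences are bounded by $L$ in absolute value and have conditional variances at most $V$. Then the sum of the first $n$ is at least $n\varepsilon$ with probability at most $\exp(-n\varepsilon^2/(2V+2L\varepsilon/3))$.*

## 3. Optimal Exponential Convergence of SAA with AMIS

### 3.1. A Bound for Every Sampler

Tilting by a fixed function $h$ moves $Q_n[G]$ in a direction that does not depend on the sampler. This gives the following bound.

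**Theorem 3.1.** *For every admissible sampler, every integrand $G$ and every open cone $\mathcal O$,*
$$\liminf_{n\to\infty}\frac1n\ln\mathrm{Prob}(Q_n[G]\in\mathcal O)\ge-J(R_G(\mathcal O)).$$

*Proof.* Let $D>R_G(\mathcal O)$, and choose $1\le h\le e^D$ with $\pi[hG]\in\mathcal O$. Use the tilt $H_i=c_ih$, where $c_i=1/\int h\psi_i\in[e^{-D},1]$. By Lemma 2.1, $C_i\le J(D)$.

The vector $\frac1n\sum_i\pi[H_iG]$ lies on the compact segment $[e^{-D},1]\,\pi[hG]\subset\mathcal O$. Hence $\tilde P(Q_n[G]\in\mathcal O)\to1$ by Lemma 2.3(i). Apply Lemma 2.3(ii) and let $D\downarrow R_G(\mathcal O)$. ∎

### 3.2. Sampling from a Finite Partition

Let $A_1,\dots,A_K$ be disjoint cells of positive $\pi$-measure and total measure one. Fix a horizon $N\ge K$ and a number $\kappa\in(0,\frac12]$, and put $\eta=\frac\kappa2\sqrt{K/N}$. For $S\in\mathbb R^K$, define
$$v_k(S)=\frac1{\eta(U-S_k)},$$
where $U>\max_kS_k$ is the unique number for which $\sum_kv_k(S)=1$.

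Start from $S=0$. At step $i$, given a number $p_i\in[\kappa,1-\kappa]$ determined by the past, proceed as follows.

1. Put $q=p_iv(S)+(1-p_i)v(-S)$.
2. Draw $k$ with probability $q_k$, and draw $\theta_i$ from $\pi$ conditioned on $A_k$.
3. Record $X_i=v_k(S)/q_k$ and $Y_i=v_k(-S)/q_k$, and add $1/q_k$ to $S_k$.

After $n$ steps, $S_k=nQ_n[1_{A_k}]/\pi(A_k)$. Thus the sampler concentrates on the most overrepresented and the most underrepresented cells. By construction,
$$p_iX_i+(1-p_i)Y_i=1,\qquad0\le X_i,Y_i\le1/\kappa,\qquad E[X_i\mid\mathscr G_{i-1}]=E[Y_i\mid\mathscr G_{i-1}]=1.\tag{3.1}$$
The next lemma shows that these two scalar sequences control all $K$ cells.

**Lemma 3.2.** *Let $\varrho=7\kappa^{-1}\sqrt{KN}\ln(eN/K)$. Along every path, after any $n\le N$ steps,*
$$\sum_{i\le n}Y_i-\varrho\le S_k\le\sum_{i\le n}X_i+\varrho\qquad(1\le k\le K).$$
*Moreover, $1/q_k\le6N/\kappa$ for every $k$ at every step.*

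*Proof.* Define, with the maximum taken over probability vectors,
$$\Psi(S)=\max_v\Big\{\langle v,S\rangle+\frac1\eta\sum_k\ln(Kv_k)\Big\}.$$
Then $\Psi(0)=0$. Introducing a multiplier $U>\max_kS_k$ for the constraint $\sum_kv_k=1$ gives
$$\Psi(S)\le U-\frac K\eta-\frac1\eta\sum_k\ln\frac{\eta(U-S_k)}K,$$
with equality at the $U$ that defines $v(S)$. Keep this $U$ and replace $S$ by $S+te_k$. If $\eta|t|v_k(S)\le\frac12$, we obtain
$$\Psi(S+te_k)-\Psi(S)\le-\frac1\eta\ln(1-\eta tv_k(S))\le tv_k(S)+\eta t^2v_k(S)^2.$$
Since $\eta/\kappa\le\frac12$, this applies at each step to both $S$ and $-S$. Summing yields
$$\Psi(S)\le\sum_{i\le n}X_i+\frac{\sqrt{KN}}{2\kappa},\qquad\Psi(-S)\le-\sum_{i\le n}Y_i+\frac{\sqrt{KN}}{2\kappa}.\tag{3.2}$$

Let $S_{\max}=\max_kS_k$, and recall that $S\ge0$. Testing the maximum with $v=(1-\delta)e_k+\delta\mathbf 1/K$ gives
$$\Psi(\pm S)\ge\pm S_k-\delta S_{\max}-\frac{2\sqrt{KN}}\kappa\ln\frac1\delta.\tag{3.3}$$
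Take $\delta=\frac12$ and a maximal coordinate $k$. Then (3.2) and (3.3) give $S_{\max}\le6N/\kappa$. Every cell can be drawn at every step, so this also bounds $1/q_k$. Finally, take $\delta=\sqrt{K/N}$ in (3.3) to obtain the two-sided bound. ∎

### 3.3. Main Results

Fix nested finite Borel partitions $\Pi_0=\{\mathbb R^r\},\Pi_1,\Pi_2,\dots$, such that every dyadic cube of side $2^{-s}$ in $[-s,s)^r$ is a union of cells of $\Pi_s$.

**Definition 3.3.** An integrand is *regular* if
$$\omega_s(G):=\sum_{A\in\Pi_s}\pi(A)\operatorname{diam}G(A)\to0.$$
A sampler is *optimal at level* $D\in(0,\infty)$ if it is admissible and
$$\limsup_{n\to\infty}\frac1n\ln\mathrm{Prob}(Q_n[G]\in\mathcal E)\le-J(D)$$
for every regular $G$ and every closed cone $\mathcal E$ with $R_G(\mathcal E)\ge D$.

By dominated convergence, every $\pi$-a.e. continuous integrand is regular. Any given integrand becomes regular if we refine $\Pi_s$ by the preimages of the first $s$ balls of a countable base of $B$.

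**Definition 3.4.** A compact convex set $\mathcal C\subset[0,\infty)^3$ is *safe* if there are $\kappa\in(0,\frac12]$ and a Borel map $p:\mathcal C\to[\kappa,1-\kappa]$ such that
$$Z_{p(\zeta)}(\alpha,\beta)\le e^{-t}\qquad\text{for all }\zeta=(\alpha,\beta,t)\in\mathcal C.$$

A safe set defines a sampler as follows. Divide time into consecutive blocks of lengths $N=1,2,\dots$. Choose $s(N)\uparrow\infty$ so slowly that $\Pi_{s(N)}$ has at most $\sqrt N$ cells. In block $N$, run the procedure of Section 3.2 afresh on the cells of $\Pi_{s(N)}$ that have positive measure. Take $p_i=p(\zeta_i)$, where $\zeta_i\in\mathcal C$ follows (2.3) with $\xi_i=(X_i,-Y_i,1)$ and is never restarted.

Write $\zeta(j)=(a(j),b(j),j)$.

**Proposition 3.5.** *If $\mathcal C$ is safe and $\zeta(J(D))\in\mathcal C$, then this sampler is optimal at level $D$.*

*Proof.* By Lemma 3.2 we may take $W_i=O(\sqrt i)$, so the sampler is admissible. Let $\bar X,\bar Y$ be the averages of $X_i,Y_i$ over $i\le n$. Put $j=J(D)$ and fix $0<D'<D$.

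**Step 1: a tail bound for the two averages.** Write $\zeta_i=(\alpha,\beta,t)$ and $p=p_i$. By convexity and the first identity in (3.1),
$$e^{\alpha X_i-\beta Y_i}\le pX_ie^{\alpha/p}+(1-p)Y_ie^{-\beta/(1-p)}.$$
The right side has conditional mean $Z_p(\alpha,\beta)\le e^{-t}$. Hence $\exp\sum_{i\le n}\langle\zeta_i,\xi_i\rangle$ is a supermartingale. Lemma 2.5 with $\zeta=\zeta(j)$ gives
$$E\exp\big(n(a(j)\bar X-b(j)\bar Y+j)\big)\le e^{O(\sqrt n)}.\tag{3.4}$$
If $\bar X>e^{D'}\bar Y$, then $a(j)\bar X-b(j)\bar Y\ge-a(j)(e^D-e^{D'})/\kappa$. By Markov's inequality,
$$\limsup_n\frac1n\ln\mathrm{Prob}(\bar X>e^{D'}\bar Y)\le-j+a(j)(e^D-e^{D'})/\kappa.\tag{3.5}$$

**Step 2: control of the cells.** Fix $s$ and $A\in\Pi_s$. In all but finitely many blocks, $A$ is a union of cells of the partition in use. The other blocks contribute a bounded amount. The errors in Lemma 3.2 are $O(N^{3/4}\ln(eN))$, and their sum over the blocks begun by time $n$ is $o(n)$. Therefore
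$$\pi(A)\bar Y-o(1)\le Q_n[1_A]\le\pi(A)\bar X+o(1),\tag{3.6}$$
with a deterministic $o(1)$.

**Step 3: avoiding the cone.** Suppose $\bar X\le e^{D'}\bar Y$. By (3.1) we have $\bar X+\bar Y\ge1$, so $\bar Y$ lies in $T=[(1+e^{D'})^{-1},\kappa^{-1}]$. By (3.6), there is a function $h$, constant on the cells of $\Pi_s$, with
$$1\le h\le e^{D'},\qquad Q_n[1_A]=\bar Y\pi[h1_A]+o(1)\quad(A\in\Pi_s).$$
Replacing $G$ on each cell by one of its values there gives
$$\|Q_n[G]-\bar Y\pi[hG]\|\le2\kappa^{-1}e^{D'}\omega_s(G)+o(1).\tag{3.7}$$

The operator $h\mapsto\pi[hG]$ from $L^2(\pi)$ to $B$ is a norm limit of finite-rank operators. The set $\{1\le h\le e^{D'}\}$ is weakly compact in $L^2(\pi)$. Hence
$$\{c\,\pi[hG]:c\in T,\ 1\le h\le e^{D'}\}$$
is compact in $B$. It is disjoint from $\mathcal E$ because $D'<R_G(\mathcal E)$, so its distance from $\mathcal E$ is positive.

Choose $s$ large in (3.7). For all large $n$, the event $Q_n[G]\in\mathcal E$ then forces $\bar X>e^{D'}\bar Y$. Apply (3.5) and let $D'\uparrow D$. ∎

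**Theorem 3.6.** *For every $D\in(0,\infty)$ there is a sampler that is optimal at level $D$. Consequently, if a closed cone $\mathcal E$ contains an open cone of the same radius, then the optimal exponent of $\{Q_n[G]\in\mathcal E\}$ is $J(R_G(\mathcal E))$. It is attained whenever it is finite.*

*Proof.* The singleton $\{\zeta(J(D))\}$ is safe by Lemma 2.2, so Proposition 3.5 applies. For the second statement, choose partitions that make $G$ regular and combine the first statement with Theorem 3.1. If the radius is infinite, let the level tend to infinity. ∎

**Remark 3.7.** For a singleton $\mathcal C$, the right side of (3.4) can be replaced by $1$. Running a single block of length $n\ge K$ then gives a finite-sample bound. With probability at least $1-e^{-nJ(D)}$, there is $c\ge(1+e^D)^{-1}$ such that all $K$ ratios $Q_n[1_{A_k}]/\pi(A_k)$ lie within $7\kappa^{-1}\sqrt{K/n}\ln(en/K)$ of $[c,ce^D]$. Here $\kappa$ depends only on $D$.

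## 4. The Threshold for a Universal Sampler

The sampler of Theorem 3.6 is tuned to one level, and the radius of a given problem is usually unknown. We now determine which intervals of levels one sampler can serve. Define
$$\chi(j)=\frac{2u-1}{(u-1)^3}+\frac{2\ell-1}{(1-\ell)^3},\qquad j_*=\inf\{j>0:\chi(j)<0\},\qquad D_*=D(j_*).$$
We have $\chi>0$ while $\ell\ge\frac12$, and $\chi\to-1$ as $j\to\infty$. Hence $0<j_*<\infty$. Numerically, $j_*\approx0.58$, $D_*\approx2.23$ and $e^{D_*}\approx9.3$. These values are not used in the proofs.

### 4.1. Convexity along the Curve of Levels

For $j>0$ and $t\ge0$, put
$$\Gamma(j,t)=\frac{a(t)}{\ell(j)}-\frac{b(t)}{u(j)}=\frac{e^{D(j)}a(t)-b(t)}{u(j)}.$$
Subscripts on $\Gamma$ denote partial derivatives.

**Lemma 4.1.**

*(i) $1+\Gamma(j,t)\le e^{j-t}$.*

*(ii) At $t=j$ we have $\Gamma=0$, $\Gamma_j=1$, $\Gamma_t=-1$ and $\Gamma_{tt}=-\lambda(j)\chi(j)$.*

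*(iii) $\Gamma(j,\cdot)$ is concave on $[0,\min(j,j_*)]$.*

*(iv) If $j,t\le j_*$, then $\Gamma(j,t)\le j-t$.*

*Proof.* (i) The case $t=0$ is clear. Otherwise apply Lemma 2.2 with $(\alpha,\beta)=(a(t),b(t))$ and $p=a(t)/\tau(t)$.

(ii) Each root $z\in\{\ell,u\}$ satisfies $z'=z/(z-1)$. Therefore
$$z''=-\frac z{(z-1)^3},\qquad\Big(\frac1z\Big)'=-\frac1{z(z-1)},\qquad\Big(\frac1z\Big)''=\frac{2z-1}{z(z-1)^3}.$$
On the diagonal, $\Gamma=0$ and $\Gamma_j=\lambda/\tau+\lambda/\sigma=1$. Differentiating along the diagonal gives $\Gamma_t=-1$, and then $\Gamma_{tt}=-\Gamma_{jt}=\Gamma_{jj}$. With $\ell,u$ evaluated at $j$,
$$\Gamma_{jj}(j,t)=-\frac{a(t)}\ell\,\frac{2\ell-1}{(1-\ell)^3}-\frac{b(t)}u\,\frac{2u-1}{(u-1)^3}.\tag{4.1}$$
At $t=j$ this equals $-\lambda\chi$.

(iii) We have $\sqrt{u\ell}=D/(2\sinh(D/2))\le1$. By the arithmetic–geometric mean inequality,
$$(b-a)''=(\sigma\tau)''=\frac{2u\ell}{\sigma\tau}-\frac{u\tau}{\sigma^3}-\frac{\ell\sigma}{\tau^3}\le\frac{2(u\ell-\sqrt{u\ell})}{\sigma\tau}\le0.$$
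For $0<t\le j_*$, part (ii) now gives $e^{D(t)}a''(t)\le b''(t)\le a''(t)$. Thus $a''(t)\le0$, and $e^{D(j)}a''(t)\le b''(t)$ for every $j\ge t$. This is the asserted concavity.

(iv) For $t\le j$, use (iii) and the tangent at $t=j$. For $j\le t\le j_*$, we have $b(t)/u(j)\ge a(t)/\ell(j)$. Hence (4.1) gives $\Gamma_{jj}\le-a(t)\chi(j)/\ell(j)\le0$. So $\Gamma(\cdot,t)$ is concave on $(0,t]$ and lies below its tangent at $j=t$. ∎

**Lemma 4.2.** *The set $\mathcal C_*=\operatorname{conv}\{\zeta(t):0\le t\le j_*\}$ is safe.*

*Proof.* At the origin take $p=\frac12$. Any other point is a finite convex combination $(\alpha,\beta,\bar t)=\sum_k\mu_k\zeta(t_k)$ with $\alpha,\beta>0$. Since $a\le\tau\ell\le\frac14$, we have $\alpha\le\frac14$. The function $\alpha/\tau(j)+\beta/\sigma(j)$ decreases from $\infty$ to $\alpha$, so it equals $1$ at a unique $j$. Put $p=\alpha/\tau(j)$. By Lemma 2.2,
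$$Z_p(\alpha,\beta)=e^{-j}\Big(1+\sum_k\mu_k\Gamma(j,t_k)\Big).$$
If $j\le j_*$, Lemma 4.1(iv) bounds the bracket by $1+j-\bar t\le e^{j-\bar t}$. If $j>j_*$, parts (iii) and (i) bound it by $1+\Gamma(j,\bar t)\le e^{j-\bar t}$. In both cases $Z_p(\alpha,\beta)\le e^{-\bar t}$.

It remains to keep $p$ away from $0$ and $1$. Since $\alpha\le\frac14$ and $\beta$ is bounded on $\mathcal C_*$, the number $j$ is bounded. Now
$$\frac p{1-p}=\frac\alpha\beta\,\frac{\sigma(j)}{\tau(j)}.$$
Here $e^{-D_*}\le\alpha/\beta\le1$, and $\sigma/\tau$ is positive and continuous with limit $1$ at $j=0$. This gives the required $\kappa$. ∎

### 4.2. Main Results

**Theorem 4.3.** *A sampler that is optimal at every level in $(0,D_1]$ exists if and only if $D_1\le D_*$.*

*Proof.* If $D_1\le D_*$, combine Lemma 4.2 with Proposition 3.5. Now let $D_1>D_*$, and fix any admissible sampler.

**Step 1: two competing problems.** Choose $j<J(D_1)$ with $\chi(j)<0$. By Lemma 4.1(ii), for a small $\delta>0$ the numbers $t_\pm=j\pm\delta$ lie in $(0,J(D_1))$ and
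$$2\rho:=\ell(j)\big(\Gamma(j,t_+)+\Gamma(j,t_-)\big)>0.$$
Take a dyadic cube $A$ with $0<\pi(A)<1$, and put
$$G_t=a(t)\frac{1_A}{\pi(A)}-b(t)\frac{1_{A^c}}{\pi(A^c)}.$$
This integrand is regular, and the cone $[0,\infty)$ has radius $D(t)$. Optimality at the two levels $D(t_\pm)$ would therefore give
$$\mathrm{Prob}(Q_n[G_t]\ge0)\le e^{-nt+o(n)}\qquad\text{for both }t\in\{t_-,t_+\}.\tag{4.2}$$
We contradict (4.2) with a tilt in two phases, depending on a small $\epsilon>0$.

**Step 2: the first phase.** For $i\le\epsilon n$, use $H_i=c_ih$, where $h=e^{D(j)}$ on $A$ and $h=1$ elsewhere. Each step costs at most $j$. Let $\bar c\in[e^{-D(j)},1]$ be the average of the normalizing constants $c_i$. The average of $\pi[H_iG_t]$ over this phase is
$$y_t=\bar c\,u(j)\Gamma(j,t).$$
We have $y_{t_+}+y_{t_-}\ge2\rho$ and $t_++t_-=2j$. Hence some $t\in\{t_-,t_+\}$ satisfies
$$y_t+t-j\ge\rho.\tag{4.3}$$
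Select such a $t$. It is random, but it is known at the end of the phase.

**Step 3: the second phase.** For the remaining steps, use Lemma 2.4 to arrange
$$\pi[H_iG_t]=z:=\frac{\epsilon^2-\epsilon y_t}{1-\epsilon}.$$
The variable $y_t$ is bounded, so $z=O(\epsilon)$ uniformly and $|\ln H_i|$ stays bounded. Apply Lemma 2.3(i) to the pair $(G_{t_-},G_{t_+})$. It shows that $Q_n[G_t]\to\epsilon^2$ in $\tilde P$-probability for the selected $t$.

By Lemma 2.4(ii) and (4.3), the average cost over both phases is, up to $O(1/n)$, at most
$$\epsilon j+(1-\epsilon)(t+z)+o(\epsilon)=t-\epsilon(y_t+t-j)+o(\epsilon)\le t-\epsilon\rho+o(\epsilon).$$
Fix $\epsilon$ so small that this is less than $t-\frac23\epsilon\rho$.

For every large $n$, there is a value $t\in\{t_-,t_+\}$ such that, with $\tilde P$-probability at least $\frac13$, this value is selected and $Q_n[G_t]>0$. For that value, Lemma 2.3(ii) gives
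$$\mathrm{Prob}(Q_n[G_t]>0)\ge\tfrac14\exp\big(-n(t-\epsilon\rho/2)-n^{2/3}\big).$$
This contradicts (4.2). ∎

We call the sampler built from $\mathcal C_*$ the *universal sampler*. Let $\hat\pi_n=\sum_iw_i\delta_{\theta_i}/\sum_iw_i$, defined when the denominator is positive. For a probability measure $\nu$, let $d(\nu,\pi)$ be the essential oscillation of $\ln(d\nu/d\pi)$. It is infinite unless $\nu$ has a density with respect to $\pi$ that is bounded away from $0$ and $\infty$.

**Corollary 4.4.** *For every admissible sampler and every weakly open set $\mathcal U$ of probability measures,*
$$\liminf_n\frac1n\ln\mathrm{Prob}(\hat\pi_n\in\mathcal U)\ge-\inf_{\nu\in\mathcal U}J(d(\nu,\pi)).$$
*For the universal sampler and every weakly closed set $\mathcal V$,*
$$\limsup_n\frac1n\ln\mathrm{Prob}(\hat\pi_n\in\mathcal V)\le-\min\Big\{j_*,\ \inf_{\nu\in\mathcal V}J(d(\nu,\pi))\Big\}.$$

*Proof.* Take a convergence-determining sequence of continuous functions with $|\varphi_k|\le1$. Let $G=(1,2^{-1}\varphi_1,2^{-2}\varphi_2,\dots)$, with values in the space of square-summable sequences. Let $\mathcal E$ be the closure of $\{0\}\cup\{t\int G\,d\nu:t>0,\ \nu\in\mathcal V\}$. Because the first coordinate fixes $t$, a probability measure $\nu$ satisfies $\int G\,d\nu\in\mathcal E$ exactly when $\nu\in\mathcal V$. Apply Theorem 4.3 to $\mathcal E$. For the lower bound, take $\mathcal V=\mathcal U^c$ and apply Theorem 3.1 to $\mathcal E^c$. ∎

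## 5. Optimal Rates for Solutions and for Uniform Convergence

We return to (1.1). Let $\vartheta$ be its optimal value, and let $\mathcal T_n$ be the solution set of (1.2). The following assumption holds throughout this section.

**Assumption 5.1.** $F$ is continuous in $x$ and Borel in $\theta$, and $|F(x,\theta)|\le M\pi(\theta)$ for a constant $M$.

A suitable $\pi$ exists whenever $\sup_x|F(x,\cdot)|$ is integrable, so the costs need no exponential moments. We take $G=F/\pi$ with values in $C(\mathcal X)$, and set $G=0$ where $\pi=0$. In Theorems 5.2 and 5.3, the universal sampler attains the stated exponent whenever the integrand involved is $\pi$-a.e. continuous and the exponent is at most $j_*$.

**Theorem 5.2.** *Let*
$$D_\varepsilon=\inf\{d(h):f_h\text{ has a minimizer }x\text{ with }f(x)\ge\vartheta+\varepsilon\}.$$
*At every $\varepsilon>0$ where this nondecreasing function is right-continuous, the event that $\mathcal T_n$ contains a point with $f(x)\ge\vartheta+\varepsilon$ has optimal exponent $J(D_\varepsilon)$. This covers all but countably many $\varepsilon$.*

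*If $\mathcal X$ is finite and $x^*$ is the unique solution of (1.1), then $\{\mathcal T_n\ne\{x^*\}\}$ has optimal exponent*
$$\min_{x\ne x^*}J\left(\ln\frac{\int(F(x,\theta)-F(x^*,\theta))^+\,d\theta}{\int(F(x,\theta)-F(x^*,\theta))^-\,d\theta}\right).\tag{5.1}$$

*Proof.* The first event is $\{f_n\in\mathcal E_\varepsilon\}$, where we define two cones in $C(\mathcal X)$:
$$\mathcal E_\varepsilon=\Big\{\varphi:\min_{f\ge\vartheta+\varepsilon}\varphi=\min_{\mathcal X}\varphi\Big\},\qquad\mathcal O_\varepsilon=\Big\{\varphi:\min_{f\le\vartheta+\varepsilon}\varphi>\min_{\mathcal X}\varphi\Big\}.$$
The cone $\mathcal E_\varepsilon$ is closed and has radius $D_\varepsilon$. It contains the open cone $\mathcal O_\varepsilon$.

Suppose $x$ minimizes $f_h$ and $f(x)>\vartheta+\varepsilon$. For $0<\delta<\inf h$, every minimizer $y$ of $f_{h-\delta}=f_h-\delta f$ satisfies $f(y)\ge f(x)$. Thus $f_{h-\delta}\in\mathcal O_\varepsilon$. Letting $\delta\to0$ shows that $R_G(\mathcal O_\varepsilon)\le D_{\varepsilon'}$ for all $\varepsilon'>\varepsilon$. By right-continuity the two cones have the same radius, and Theorem 3.6 applies.

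In the finite case, $D_\varepsilon$ is constant for small $\varepsilon$. It is the infimum of $d(h)$ over those $h$ with $f_h(x)\le f_h(x^*)$ for some $x\ne x^*$. For integrable $\Phi$,
$$\min_{1\le h\le e^D}\int h\Phi=\int\Phi^+-e^D\int\Phi^-.\tag{5.2}$$
Taking $\Phi=F(x,\cdot)-F(x^*,\cdot)$ gives (5.1). ∎

Next consider the self-normalized objective
$$\hat f_n(x)=\frac{\sum_{i\le n}F(x,\theta_i)/\psi_i(\theta_i)}{\sum_{i\le n}\phi(x,\theta_i)/\psi_i(\theta_i)}.$$
A zero denominator counts as an infinite error.

**Theorem 5.3.** *Suppose that $\phi$ also satisfies Assumption 5.1. For $\varepsilon>0$, let*
$$m_\varepsilon=\sup_{x\in\mathcal X,\ \varsigma=\pm1}\int\big(\varsigma(g(x,\theta)-f(x))-\varepsilon\big)^+\phi(x,\theta)\,d\theta.$$
*Then $\{\sup_x|\hat f_n(x)-f(x)|\ge\varepsilon\}$ has optimal exponent $J(\ln(1+\varepsilon/m_\varepsilon))$.*

*Proof.* Use the integrand
$$G(\theta)(x,\varsigma)=\big(\varsigma(g(x,\theta)-f(x))-\varepsilon\big)\phi(x,\theta)/\pi(\theta),$$
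with values in $C(\mathcal X\times\{\pm1\})$. The event is $\{\max Q_n[G]\ge0\}$. Every coordinate of $G$ has mean $-\varepsilon$. By (5.2), applied to the negatives of the coordinates, the closed cone $\{\max\varphi\ge0\}$ and the open cone $\{\max\varphi>0\}$ both have radius $\ln(1+\varepsilon/m_\varepsilon)$. Apply Theorem 3.6. ∎

Applying the theorem to singletons shows that the optimal uniform exponent is the infimum of the optimal pointwise exponents. For example, if $0\le g\le1$ and $\varepsilon<1$, then $m_\varepsilon\le(1-\varepsilon)^2/4$. The exponent is then at least $2\varepsilon^2+O(\varepsilon^4)$, however little the densities $\phi(x,\cdot)$ overlap. To leading order, this is the exponent that Hoeffding's inequality gives for a single $x$ with $n$ samples of its own.

Adaptation is necessary for these rates.

**Proposition 5.4.** *For every $K\ge1$ and $D>0$, there is a problem with $K+1$ decisions for which (5.1) equals $J(D)$, while every admissible deterministic sequence of densities has exponent at most $J(D)/K$.*

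*Proof.* Take disjoint sets $A_1,B_1,\dots,A_K,B_K$ of positive $\pi$-measure. Let $F(0,\cdot)=0$ and
$$F(k,\cdot)=\Big(e^D\frac{1_{B_k}}{\pi(B_k)}-\frac{1_{A_k}}{\pi(A_k)}\Big)\pi,\qquad1\le k\le K.$$
Then $x^*=0$, and (5.1) equals $J(D)$.

For deterministic $\psi_i$ and each $n$, some $k$ satisfies $\sum_{i\le n}\int_{A_k\cup B_k}\psi_i\le n/K$. Fix $D'>D$. Let $H_i$ equal $c_ie^{D'}$ on $A_k$, $c_i$ on $B_k$, and $1$ elsewhere. Here $c_i\in[e^{-D'},1]$ is chosen to preserve the mass of $A_k\cup B_k$.

Lemma 2.1, applied conditionally on $A_k\cup B_k$, bounds the total cost by $nJ(D')/K$. Also $\int H_iF(k,\cdot)\le e^{D-D'}-1<0$. By Lemma 2.3, $\mathrm{Prob}(f_n(k)<0)\ge e^{-nJ(D')/K-o(n)}$. Let $D'\downarrow D$. ∎

The event in (1.3) is not invariant under rescaling, so it needs a separate argument. For a finitely supported signed measure $\mu$ on $\mathcal X$, put $F_\mu=\sum_x\mu(x)F(x,\cdot)$. Define
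$$V=\sup_{\|\mu\|_1\le1}\Big\{\Big(\int|F_\mu|\Big)^2-\Big(\int F_\mu\Big)^2\Big\}=\sup_{\|\mu\|_1\le1}4\int F_\mu^+\int F_\mu^-.$$

**Theorem 5.5.** *Let $\gamma^*(\varepsilon)$ be the optimal exponent of the event in (1.3). If $V>0$, then*
$$\lim_{\varepsilon\to0}\frac{\gamma^*(\varepsilon)}{\varepsilon^2}=\frac1{2V}.$$

*Proof.* **Step 1: the upper bound.** Fix $\mu$ with $\|\mu\|_1\le1$ such that $\alpha=\int F_\mu^+$ and $\beta=\int F_\mu^-$ are positive. The event in (1.3) contains $\{\sum_x\mu(x)(f_n(x)-f(x))>\varepsilon\}$. Apply Lemmas 2.3 and 2.4 to $F_\mu/\pi$, with a shift that decreases to $\varepsilon$. For small $\varepsilon$ this gives
$$\gamma^*(\varepsilon)\le I_{\alpha,\beta}(\varepsilon)\le\frac{\varepsilon^2}{8\alpha\beta}+O(\varepsilon^3).$$
Let $\varepsilon\to0$ and then optimize over $\mu$.

**Step 2: a sampler on a net.** Fix $\rho\in(0,\frac13)$ and a finite $\delta$-net $\mathcal N\subset\mathcal X$. Run (2.3) on the unit $\ell_1$-ball of $\mathbb R^{\mathcal N}$ with
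$$\xi_i=\big(F(x,\theta_i)/\psi_i(\theta_i)-f(x)\big)_{x\in\mathcal N},$$
and call the iterates $\mu_i$. Sample from
$$\psi_i=(1-\rho)\frac{|F_{\mu_i}|}{\int|F_{\mu_i}|}+\rho\pi,$$
or from $\pi$ if $F_{\mu_i}=0$ a.e. The weights are at most $1/\rho$. The martingale differences $\langle\mu_i,\xi_i\rangle$ are bounded by $2M/\rho$, and their conditional variances are at most $V_\rho=V+\rho M^2/(1-\rho)$. By Lemma 2.5,
$$n\max_{\mathcal N}|f_n-f|\le\sum_{i\le n}\langle\mu_i,\xi_i\rangle+O(\sqrt n).$$
By Lemma 2.6, the event $\{\max_{\mathcal N}|f_n-f|\ge(1-2\rho)\varepsilon\}$ therefore has exponent at least
$$\frac{(1-3\rho)^2\varepsilon^2}{2V_\rho+2M\varepsilon/\rho}.\tag{5.3}$$

**Step 3: removing the net.** For $G=F/\pi$, let $\varpi(\theta)=\sup_{\|x-x'\|\le\delta}|G(\theta)(x)-G(\theta)(x')|$. Then
$$\sup_{\mathcal X}|f_n-f|\le\max_{\mathcal N}|f_n-f|+Q_n[\varpi]+\pi[\varpi],$$
and $\pi[\varpi]\to0$ as $\delta\to0$. The variable $w_i\varpi(\theta_i)$ lies in $[0,2M/\rho]$ and has conditional mean $\pi[\varpi]$. For $t>0$, convexity gives
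$$E\big[e^{tw_i\varpi(\theta_i)}\mid\mathscr G_{i-1}\big]\le1+\frac{\rho\,\pi[\varpi]}{2M}e^{2Mt/\rho}.$$
Take $t$ large and then $\delta$ small. We obtain $\pi[\varpi]\le\rho\varepsilon$, and the exponent of $\{Q_n[\varpi]\ge\rho\varepsilon\}$ exceeds (5.3). Hence $\gamma^*(\varepsilon)$ is at least (5.3). Divide by $\varepsilon^2$, let $\varepsilon\to0$, and then let $\rho\to0$. ∎

Unlike the universal sampler, the sampler in this last proof uses $F$ and $f$.

## 6. Conclusion

For scale-invariant errors, the optimal exponent of SAA with AMIS depends on the problem only through its distance from failure in Hilbert's projective metric. One sampler attains this exponent for all continuous problems up to the distance $D_*$, and that range cannot be extended. The best fixed density, which is the usual benchmark for the variance, can be worse at the exponential scale by an arbitrarily large factor.

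The results have three limits. First, optimality is within the scheme (1.2), in which each draw is conditionally unbiased. Stratified and deterministic rules lie outside it and can converge faster. Second, the exponents are asymptotic, and the sample size at which they apply grows with the number of cells needed to resolve the integrand (Remark 3.7). Third, for the unnormalized event (1.3) we have found only the leading term of the optimal exponent. Its exact value at a fixed tolerance remains open.

## References

[1] J. Abernethy, P. L. Bartlett, and E. Hazan, *Blackwell approachability and no-regret learning are equivalent*, COLT, 2011.

[2] L. Aolaritei, B. P. G. Van Parys, H. Lam, and M. I. Jordan, *Stochastic optimization with optimal importance sampling*, arXiv:2504.03560, 2025.

[3] J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012).

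[4] A. E. Bernardo and O. Ledoit, *Gain, loss, and asset pricing*, J. Polit. Econ., 108 (2000).

[5] D. Blackwell, *An analog of the minimax theorem for vector payoffs*, Pacific J. Math., 6 (1956).

[6] J.-M. Cornuet, J.-M. Marin, A. Mira, and C. P. Robert, *Adaptive multiple importance sampling*, Scand. J. Stat., 39 (2012).

[7] L. Dai, C. H. Chen, and J. R. Birge, *Convergence properties of two-stage stochastic programming*, J. Optim. Theory Appl., 106 (2000).

[8] R. Degenne, *On the existence of a complexity in fixed budget bandit identification*, COLT, 2023.

[9] B. Delyon and F. Portier, *Asymptotic optimality of adaptive importance sampling*, NeurIPS, 2018.

[10] J. Dong, D. Durfee, and R. Rogers, *Optimal differential privacy composition for exponential mechanisms*, ICML, 2020.

[11] P. Dupuis and H. Wang, *Importance sampling, large deviations, and differential games*, Stoch. Stoch. Rep., 76 (2004).

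[12] M. B. Feng, A. Maggiar, J. Staum, and A. Wächter, *Uniform convergence of sample average approximation with adaptive multiple importance sampling*, Winter Simulation Conference, 2018.

[13] D. J. Foster, Z. Li, T. Lykouris, K. Sridharan, and É. Tardos, *Learning in games: robustness of fast convergence*, NeurIPS, 2016.

[14] D. A. Freedman, *On tail probabilities for martingales*, Ann. Probab., 3 (1975).

[15] S. He, G. Jiang, H. Lam, and M. C. Fu, *Adaptive importance sampling for efficient stochastic root finding and quantile estimation*, arXiv:2102.10631, 2021.

[16] H. Hult and P. Nyquist, *Large deviations for weighted empirical measures arising in importance sampling*, Stochastic Process. Appl., 126 (2016).

[17] P. Jaiswal, H. Honnappa, and R. Pasupathy, *Optimal allocations for sample average approximation*, arXiv:1811.07186, 2018.

[18] A. J. Kleywegt, A. Shapiro, and T. Homem-de-Mello, *The sample average approximation method for stochastic discrete optimization*, SIAM J. Optim., 12 (2002).

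[19] Y. T. Lee and H. Sun, *Constructing linear-sized spectral sparsification in almost-linear time*, FOCS, 2015.

[20] A. Rakhlin and K. Sridharan, *On equivalence of martingale tail bounds and deterministic regret inequalities*, COLT, 2017.

[21] A. Shapiro and H. Xu, *Stochastic mathematical programs with equilibrium constraints, modelling and sample average approximation*, Optimization, 57 (2008).

[22] W. Specht, *Zur Theorie der elementaren Mittel*, Math. Z., 74 (1960).

[23] W. Zhang and Y. Li, *Uniform exponential convergence of SAA with AMIS and asymptotics of its optimal value*, arXiv:2409.18818, 2024.

[24] M. Zinkevich, *Online convex programming and generalized infinitesimal gradient ascent*, ICML, 2003.
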